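# A birthday bound on fermionic Wick rules in neural networks with tensor weights and trace readout

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Huang and Zhou obtained fermionic Wick rules in neural-network quantum field theory by attaching $H=2\log_2 d+1$ gamma matrices of size $d$ to the output weights and reading out correlators with the normalized trace. Their $2N$-point determinant carries the birthday factor $H!/[(H-N)!\,H^N]$, which is close to one only for $N\ll\sqrt{\log d}$. We show that this barrier is not special to gamma matrices. For a network of any width whose tensor weights are arbitrary $d\times d$ matrices of operator norm at most one, the coefficient of the determinant in the antisymmetrized correlator is at most $\exp[-(1-o(1))N(N-1)/(2H)]$ when $N=o(H)$. The constant in the exponent is optimal. We then drop the assumptions on the architecture and the norm, and fix a normalized real kernel that decays at infinity. We ask a random matrix field to obey the Majorana Wick rules under the trace, at all points, up to order $2N\ge4$, and within a sufficiently small error $\epsilon$. The smallest possible matrix size satisfies $\log d=\Theta(N^2/\epsilon)$. Both lower bounds follow from one entropy inequality.

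## 1. Introduction

In neural-network quantum field theory (NN-QFT), an ensemble of random networks defines a field theory, which becomes free and bosonic at large width [1,2]. Huang and Zhou [3] produced fermionic signs by making the last layer matrix-valued. Their network belongs to the family

$$f(x)=\frac1{\sqrt M}\sum_{h=1}^M u_h(x)\,\Gamma_h ,\qquad x\in\mathbb R^D. \tag{1}$$

Here the $\Gamma_h$ are $d\times d$ matrices. The features $u_h$ are i.i.d. centred complex random functions with finite moments and kernel $S(x,y)=\mathbb E\,\overline{u_h(x)}u_h(y)$. Correlators are $\langle\,\cdot\,\rangle=\mathbb E\,\tau(\cdot)$, where $\tau$ is the normalized trace. Throughout we put

$$H=2\log_2d+1 .$$

In Ref. [3] the width is $M=H$ and the weights are gamma matrices $\gamma_h$. The terms of the $2N$-point function that assemble into $\det S(x_i,y_j)$ then come with the factor

$$\frac{H!}{(H-N)!\,H^N}=\exp\Big[-\big(1+O(N/H)\big)\frac{N(N-1)}{2H}\Big]. \tag{2}$$

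This is the probability that $N$ people have different birthdays in a year of $H$ days. Keeping it above $1-\epsilon$ costs $\log_2d\approx N(N-1)/(4\epsilon)$. Huang and Zhou name the exponential matrix size as an obstacle, and they propose to look for smaller representations or other ways of generating the signs.

There is apparently much room for this. The width could be far larger than $H$, the weights need only anticommute approximately, and $N$ given fermionic modes fit into $N$ qubits. We therefore ask: **can other tensor weights of the same size overcome the birthday factor?**

For the trace readout we give two negative answers. Theorem 1 shows that, for weights of norm at most one and $N=o(H)$, the exponent in Eq. (2) is asymptotically optimal, including its constant. Theorem 2 treats arbitrary random matrix fields with a normalized, real, decaying kernel. It shows that the Majorana Wick rules up to order $2N$, with small uniform error $\epsilon$, cost $\Theta(N^2/\epsilon)$ qubits. At fixed small error, the attainable order is thus proportional to the square root of the number of qubits.

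Other work in NN-QFT has built fermions from Grassmann-valued networks [4] and has found obstructions at finite width [5,6]. The closest earlier results concern Clifford relations. At most $H$ invertible $d\times d$ matrices can anticommute exactly (see Ref. [7]). Dimension bounds for approximate relations appear in Refs. [8–12], and Ref. [13] gives a robust self-test of Majorana operators. Pairwise relations with mean-square error $\epsilon$ can, however, be met with $O(1/\epsilon)$ qubits by a random projection, so they cannot by themselves give any growth with $N$. The test on long words in Ref. [9] certifies a number of qubits linear in the word length. Our contribution is the quadratic dependence on the order, jointly with the accuracy, and the sharp constant for bounded weights.

Theorem 1 can be read as a matrix analogue of Zykov's theorem [14]. By that theorem, $N$ independent random vertices of a graph with clique number $H$ form a clique with probability at most (2). Our proof uses the idea of accumulating entropy one step at a time, which comes from Nayak's bound for random access codes [15]. It also uses the normalization of Petz's transpose channel [16]. The additional idea is to take a whole antisymmetrized product of $k\asymp N$ weights as one step. Each step stores about $k$ bits, and about $N/\epsilon$ steps can be made before the stored information is lost.

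Section 2 states the two theorems. Section 3 proves the entropy inequality. Section 4 applies it to bounded weights, and Section 5 to general fields. Section 6 collects the conclusions, and Appendix A contains the estimate needed for the upper bound.

## 2. Correlators with general tensor weights

We write $\|A\|$ for the operator norm. For random matrices we put $(A,B)=\mathbb E\,\tau(A^\dagger B)$ and $\|A\|_2^2=(A,A)$. The indices $h_0,h_1,h_2,\dots$ are independent and uniform on $\{1,\dots,M\}$, and $\mathbb E$ includes the average over them. All implied constants are absolute.

### 2.1. The coefficient of the determinant

Define

$$\Psi_k(h_1,\dots,h_k)=\frac1{k!}\sum_{\pi\in\mathfrak S_k}\operatorname{sgn}(\pi)\,\Gamma_{h_{\pi(1)}}\cdots\Gamma_{h_{\pi(k)}},\qquad a_k=\|\Psi_k\|_2^2, \tag{3}$$

with $\Psi_0=1$. Thus $\Psi_k$ is the orthogonal projection of $\Gamma_{h_1}\cdots\Gamma_{h_k}$ onto the antisymmetric functions of the indices. Every network (1) satisfies

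$$\frac1{N!}\sum_{\pi\in\mathfrak S_N}\operatorname{sgn}(\pi)\big\langle f^\dagger(x_N)\cdots f^\dagger(x_1)f(y_{\pi(1)})\cdots f(y_{\pi(N)})\big\rangle=a_N\det S(x_i,y_j). \tag{4}$$

To see this, write the antisymmetrized product of the $f(y_j)$ as $M^{-N/2}\sum_{h_1,\dots,h_N}\prod_ju_{h_j}(y_j)\,\Psi_N$. Only distinct indices contribute. Since the features are centred and independent, the indices of the $f^\dagger(x_i)$ must be a permutation $h_{\pi(i)}$ of these. That permutation contributes $a_N\operatorname{sgn}(\pi)\prod_iS(x_i,y_{\pi(i)})$.

The Wick rule requires $a_N=1$, and for gamma matrices $a_N$ is exactly the factor (2).

**Theorem 1.** *There is an absolute constant $C$ such that, for every width $M$, all complex $d\times d$ matrices with $\|\Gamma_h\|\le1$, and $2\le N\le H$,*

$$a_N\le\exp\Big[-(1-\eta)\frac{N(N-1)}{2H}\Big],\qquad \eta=C\sqrt{\frac NH}\,\ln\frac{2H}N . \tag{5}$$

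The weights need not be Hermitian or unitary. Random weights that are independent of the features are covered by conditioning on them.

Let $a_N^{\max}(d)$ be the supremum of $a_N$ over these networks. If $d$ is a power of two, Eqs. (2) and (5) give

$$-\ln a_N^{\max}(d)=(1+o(1))\,\frac{N(N-1)}{4\log_2d}\qquad\text{for }2\le N=o(\log d). \tag{6}$$

Eq. (6) also holds for general $d\to\infty$. Fill the diagonal with copies of gamma matrices whose size is the largest power of two below $d/H^2$, and pad with zeros. This loses $O(\log H)$ generators and a fraction at most $H^{-2}$ of the trace. In particular, $a_N^{\max}(d)\to e^{-\alpha^2/2}$ when $N/\sqrt H\to\alpha$.

### 2.2. Wick rules at finite accuracy

Now let $S$ be a real positive semidefinite kernel with $S(x,x)=1$ and $S(x,y)\to0$ as $|x-y|\to\infty$. The normalized Gaussian kernel of Ref. [3] is an example. Let $f$ be any random $d\times d$ matrix field with finite moments of order $2N$. Its Majorana components are

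$$\psi(x,1)=\frac{f(x)+f^\dagger(x)}{\sqrt2},\qquad \psi(x,2)=\frac{f(x)-f^\dagger(x)}{\mathrm i\sqrt2}.$$

For $z=(x,j)$ and $z'=(x',j')$ put $K(z,z')=\delta_{jj'}S(x,x')$. The Wick value of a $2r$-point function is

$$\operatorname{Pf}(z_1,\dots,z_{2r})=\sum_{\pi}\operatorname{sgn}(\pi)\prod_{\{a,b\}\in\pi}K(z_a,z_b),$$

where $\pi$ runs over pairings and $\operatorname{sgn}(\pi)=(-1)^{\text{crossings}}$. We call $f$ *$(N,\epsilon)$-fermionic* if

$$\big|\langle\psi(z_1)\cdots\psi(z_{2r})\rangle-\operatorname{Pf}(z_1,\dots,z_{2r})\big|\le\epsilon \tag{7}$$

for all $r\le N$ and all $z_1,\dots,z_{2r}$, repetitions included. For $\epsilon=0$ this is the Wick rule for every ordering of $f$ and $f^\dagger$.

**Theorem 2.** *There are absolute constants $c,\epsilon_0>0$ with the following property. For $S$ as above, $N\ge2$ and $0<\epsilon\le\epsilon_0$, the smallest matrix size $d_{\min}$ of an $(N,\epsilon)$-fermionic field satisfies*

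$$c\,\frac{N^2}{\epsilon}\le\log_2d_{\min}\le5\,\frac{N^2}{\epsilon}. \tag{8}$$

## 3. The entropy bound on the matrix size

The following inequality concerns a matrix $Z$ that depends on $k$ indices. It nearly anticommutes with the test matrices of its own indices, and nearly commutes with that of a fresh index.

**Lemma 3.** *Let $Y_1,\dots,Y_M$ be $n\times n$ matrices with $\|Y_h\|\le1$. Let $Z=Z(h_1,\dots,h_k)$ be a Hermitian $n\times n$ matrix with $\|Z\|_2=1$. Let $0<\theta\le1/20$ and $0<p\le\theta^2$, and assume that*

*(a) $\|Z\|^2\le e^{\theta^2k}$ for all values of the indices;*

*(b) $\|\{Y_{h_i},Z\}\|_2\le\theta$ for $1\le i\le k$;*

*(c) $\|[Y_{h_0},Z]\|_2^2\le4p$;*

*(d) $(Y_{h_0}Z,ZY_{h_0})\ge1-\theta$.*

*Then, with an absolute constant $C_0$,*

$$2\log_2n\ge\Big(1-C_0\,\theta\ln\frac1\theta\Big)\frac kp . \tag{9}$$

The inner product in (d) is real because $Z$ is Hermitian. The rest of this section proves the lemma.

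### 3.1. Relative entropy

For positive semidefinite matrices let $D(A\|B)=\operatorname{tr}A(\ln A-\ln B)$ and $\mathcal S(A)=-\operatorname{tr}A\ln A$. We use three standard facts [16,17]. The function $D$ is jointly convex. It does not increase under completely positive trace-preserving maps. For states it satisfies Pinsker's inequality $(\operatorname{tr}|A-B|)^2\le2D(A\|B)$.

Let $F\ge0$ take finitely many values $F_\omega$ with probabilities $P_\omega$, and let $\operatorname{tr}\mathbb EF=1$. Put

$$\operatorname{Ent}(F)=\mathbb E\,D(F\|\mathbb EF)=\mathcal S(\mathbb EF)-\mathbb E\,\mathcal S(F).$$

This is the relative entropy of the states $\bigoplus_\omega P_\omega F_\omega$ and $\bigoplus_\omega P_\omega\mathbb EF$. If $F$ is a function of $h_1,\dots,h_k$, then

$$\mathbb E\operatorname{tr}|F-\mathbb EF|\le\sqrt{2\operatorname{Ent}(F)},\qquad \operatorname{Ent}(F)\ge\sum_{i=1}^k\operatorname{Ent}\big(\mathbb E[F|h_i]\big). \tag{10}$$

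The first bound is Pinsker's inequality. For the second, put $F^{(i)}=\mathbb E[F|h_1,\dots,h_i]$. Then $\operatorname{Ent}(F)=\sum_i\mathbb E\,D(F^{(i)}\|F^{(i-1)})$, and we apply joint convexity to the average over $h_1,\dots,h_{i-1}$ in the $i$th term.

### 3.2. The entropy of a long product

Let $\sigma=\mathbb EZ^2$, so that $\tau(\sigma)=1$. Let $\Pi$ be the support projection of $\sigma$. Inverses are taken on this support, and $Z=\Pi Z\Pi$. By (a) and $\tau(\sigma\ln\sigma)\ge0$,

$$\operatorname{Ent}(Z^2/n)=\mathbb E\,\tau(Z^2\ln Z^2)-\tau(\sigma\ln\sigma)\le\theta^2k . \tag{11}$$

Take independent copies $Z_1,Z_2,\dots$ of $Z$ and define

$$\Xi_0=\sigma^{1/2},\qquad \Xi_t=Z_t\,\sigma^{-1/2}\,\Xi_{t-1}.$$

By induction $\mathbb E\,\Xi_t\Xi_t^\dagger=\sigma$. Regard $\Xi_t$ as a vector in the $n^2$-dimensional Hilbert space of matrices with inner product $\tau(A^\dagger B)$. Then $\rho_t=\mathbb E|\Xi_t\rangle\langle\Xi_t|$ is a state, with $\mathcal S(\rho_0)=0$ and $\mathcal S(\rho_t)\le2\ln n$.

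Fix $t\ge1$. We denote the indices of $Z_t$ by $h_1,\dots,h_k$ and write $Z$ for $Z_t$. Let $F$ be the expectation of $|\Xi_t\rangle\langle\Xi_t|$ conditional on these indices, so that $\mathbb EF=\rho_t$. Let $\Xi_{t-1}$ take the values $\xi_\omega$ with probabilities $P_\omega$, and define

$$\Lambda(A)_{\omega\omega'}=\sqrt{P_\omega P_{\omega'}}\;\operatorname{tr}\big(\xi_\omega^\dagger\sigma^{-1/2}A\,\sigma^{-1/2}\xi_{\omega'}\big).$$

This map is completely positive. It preserves the trace of matrices supported on $\Pi$, because $\sum_\omega P_\omega\xi_\omega\xi_\omega^\dagger=\sigma$.

The matrix $G=\Lambda(Z^2/n)$ is the Gram matrix of the vectors $\sqrt{P_\omega}\,Z\sigma^{-1/2}\xi_\omega$. It therefore has the same nonzero eigenvalues as $F$. Likewise $\mathbb EG$ has the same nonzero eigenvalues as $\rho_{t-1}$. Monotonicity under $\Lambda$ and Eq. (11) give $\operatorname{Ent}(G)\le\theta^2k$. With Eq. (10) we obtain

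$$\mathcal S(\rho_t)-\mathcal S(\rho_{t-1})=\operatorname{Ent}(F)-\operatorname{Ent}(G)\ge\sum_{i=1}^k\operatorname{Ent}\big(\mathbb E[F|h_i]\big)-\theta^2k . \tag{12}$$

### 3.3. Detection of an index

Let $O_h$ be the Hermitian part of the operator $\Xi\mapsto Y_h^\dagger\Xi Y_h$, so that $\|O_h\|\le1$. We compare its mean for a fresh index with its mean for an index of $Z$:

$$m_t=\mathbb E\operatorname{tr}(FO_{h_0}),\qquad m_t'=\frac1k\sum_{i=1}^k\mathbb E\operatorname{tr}(FO_{h_i}).$$

The map $\mathcal P(A)=\sigma^{-1/2}\,\mathbb E[ZAZ]\,\sigma^{-1/2}$ is completely positive with $\mathcal P(1)=\Pi$, so it contracts the operator norm. Averaging successively over $Z_1,\dots,Z_{t-1}$ gives

$$\operatorname{tr}(FO_h)=\operatorname{Re}\tau\big((Y_hZ)^\dagger Z\tilde Y_h\big),\qquad \tilde Y_h=\mathcal P^{t-1}(Y_h),\qquad\|\tilde Y_h\|\le1 . \tag{13}$$

*A fresh index.* Consider the positive semidefinite form $(A,B)_\sigma=\tau(A^\dagger\sigma^{1/2}B\sigma^{1/2})$. The map $\mathcal P$ is self-adjoint for this form, since $(A,\mathcal PB)_\sigma=\mathbb E\,\tau(A^\dagger ZBZ)$. Its eigenvalues thus lie in $[-1,1]$. With $Y=Y_{h_0}$, Eq. (13) becomes

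$$m_t=\mathbb E\,(Y,\mathcal P^tY)_\sigma=\int_{-1}^1\lambda^t\,\mathrm d\nu(\lambda)$$

for a positive measure $\nu$ independent of $t$. Its mass is

$$m_0=(Y\sigma^{1/2},\sigma^{1/2}Y)\le\tfrac12\big(\|YZ\|_2^2+\|ZY\|_2^2\big)\le1 .$$

Since $m_1=(YZ,ZY)$, assumption (c) gives $m_0-m_1\le2p$. Assumption (d) gives $1-m_0\le1-m_1\le\theta$.

Add to $\nu$ an atom of mass $1-m_0$ at $\lambda=1$. The result is a probability measure with mean at least $1-2p$. For even $t$ we apply Jensen's inequality. For odd $t$ we first use $\lambda^t\ge\lambda^{t-1}-(1-\lambda)$. In both cases,

$$m_t\ge(1-2p)^t-2p-\theta . \tag{14}$$

*An index of $Z$.* Put $\Delta_i=\mathbb E\,\tau\big|\mathbb E[Z^2|h_i]-\sigma\big|$. Then

$$\begin{aligned}\mathbb E\operatorname{tr}(FO_{h_i})&=\operatorname{Re}(Y_{h_i}Z,Z\tilde Y_{h_i})\\&\le-\operatorname{Re}(ZY_{h_i},Z\tilde Y_{h_i})+\theta\\&\le-\operatorname{Re}(ZY_{h_0},Z\tilde Y_{h_0})+\theta+\Delta_i\\&\le-m_t+\theta+\Delta_i+2\sqrt p .\end{aligned}$$

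The second line uses (b). The third replaces $\mathbb E[Z^2|h_i]$ by $\sigma$ in $\mathbb E\,\tau(Z^2\tilde Y_{h_i}Y_{h_i}^\dagger)$. The last uses (c). Eqs. (10) and (11), with the Cauchy–Schwarz inequality, give $k^{-1}\sum_i\Delta_i\le\sqrt2\,\theta$. Together with Eq. (14) and $p\le\theta^2$, this yields

$$m_t\ge v_t,\qquad m_t'\le-v_t,\qquad\text{where } v_t=(1-2p)^t-6\theta . \tag{15}$$

### 3.4. Summation of the increments

Apply the two-outcome measurement $\frac12(1\pm\bigoplus_hO_h)$ to the two block-diagonal states whose relative entropy is $\operatorname{Ent}(\mathbb E[F|h_i])$. The outcomes have means $\mathbb E\operatorname{tr}(FO_{h_i})$ and $m_t$. By monotonicity and convexity, $k^{-1}\sum_i\operatorname{Ent}(\mathbb E[F|h_i])$ is at least the relative entropy of two random signs with means $m_t'$ and $m_t$. When $v_t\ge0$, Eq. (15) bounds this below by $g(v_t)$, where

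$$g(v)=v\ln\frac{1+v}{1-v}.$$

Put $\ell=-\ln(1-2p)$. Sum Eq. (12) over the steps $t\ge1$ with $v_t\ge0$, of which there are at most $\ell^{-1}\ln(1/\theta)$. Since $g$ is increasing, we may compare the sum with an integral over $t\ge1$. The substitution $v=e^{-\ell t}-6\theta$ gives

$$2\ln n\ge\frac k\ell\Big(\int_0^{1-7\theta}\frac{g(v)}{v+6\theta}\,\mathrm dv-\theta^2\ln\frac1\theta\Big).$$

Now $v/(v+6\theta)\ge1-6\theta/v$, and

$$\int_0^1\ln\frac{1+v}{1-v}\,\mathrm dv=2\ln2,\qquad\int_0^1\frac1v\ln\frac{1+v}{1-v}\,\mathrm dv=\frac{\pi^2}4 .$$

The interval $[1-7\theta,1]$ contributes $O(\theta\ln(1/\theta))$ to the first of these integrals. The bracket above is therefore at least $2\ln2-O(\theta\ln(1/\theta))$. Since $\ell=2p\,(1+O(\theta^2))$, Eq. (9) follows. ∎

## 4. The birthday bound for bounded tensor weights

### 4.1. Exchange relations of the antisymmetrized product

Assume $\|\Gamma_h\|\le1$. Fix $k\ge1$ and put $s=(-1)^k$. Both $\Gamma_{h_0}\Psi_k$ and $s\Psi_k\Gamma_{h_0}$ have the antisymmetric projection $\Psi_{k+1}(h_0,\dots,h_k)$, and both have squared norm at most $a_k$. Hence $a_{k+1}\le a_k$, and each orthogonal remainder has squared norm at most $a_k-a_{k+1}$. Applying the Cauchy–Schwarz inequality to the remainders gives

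$$\operatorname{Re}\,(\Gamma_{h_0}\Psi_k,\,s\Psi_k\Gamma_{h_0})\ge2a_{k+1}-a_k . \tag{16}$$

Next write $\Gamma=\Gamma_{h_1}$ and $\Psi'=\Psi_{k-1}(h_2,\dots,h_k)$. The same projection property, one order lower, gives $(\Gamma\Psi',\Psi_k)=(-s\Psi'\Gamma,\Psi_k)=a_k$. Expanding the squares shows that each of

$$\Psi_k-\Gamma\Psi',\qquad\Psi_k+s\Psi'\Gamma,\qquad\Gamma^\dagger\Psi_k-\Psi',\qquad s\Psi_k\Gamma^\dagger+\Psi'$$

has squared norm at most $a_{k-1}-a_k$. We combine the first two through

$$\Gamma\Psi_k+s\Psi_k\Gamma=\Gamma(\Psi_k+s\Psi'\Gamma)+s(\Psi_k-\Gamma\Psi')\Gamma,$$

and we add the last two. This gives

$$\max\big\{\|\Gamma\Psi_k+s\Psi_k\Gamma\|_2^2,\ \|\Gamma^\dagger\Psi_k+s\Psi_k\Gamma^\dagger\|_2^2\big\}\le4(a_{k-1}-a_k). \tag{17}$$

By antisymmetry, any $h_i$ with $1\le i\le k$ may replace $h_1$.

If $a_k>0$, define the $2d\times2d$ matrices

$$Z=\frac1{\sqrt{a_k}}\begin{pmatrix}0&\Psi_k\\ \Psi_k^\dagger&0\end{pmatrix},\qquad Y_h=\begin{pmatrix}\Gamma_h&0\\0&s\Gamma_h\end{pmatrix}. \tag{18}$$

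Then $Z$ is Hermitian, $\|Z\|_2=1$ and $\|Y_h\|\le1$. Block multiplication and Eqs. (16) and (17) give

$$\|Z\|^2\le\frac1{a_k},\qquad\|\{Y_{h_i},Z\}\|_2^2\le4\Big(\frac{a_{k-1}}{a_k}-1\Big),\qquad(Y_{h_0}Z,ZY_{h_0})\ge\frac{2a_{k+1}}{a_k}-1 . \tag{19}$$

### 4.2. Proof of Theorem 1

Since $a_N\le1$, we may assume $\eta<1$. For large $C$ this forces $\theta:=4\sqrt{N/H}\le1/20$. Put

$$b_j=-\ln a_j,\qquad \beta_j=(1-\eta)\frac{j(j-1)}{2H}.$$

Suppose that $b_N<\beta_N$, and let $k+1$ be the first index with $b_{k+1}<\beta_{k+1}$. Because $\beta_0=\beta_1=0$, we have $1\le k<N$. The sequence $b_j$ is nondecreasing, and $b_j\ge\beta_j$ for $j\le k$. Therefore

$$b_k\le\frac{k^2}H,\qquad b_k-b_{k-1}\le\frac{2k}H,\qquad b_{k+1}-b_k\le(1-\eta)\frac kH=:p .$$

We check the assumptions of Lemma 3 using Eq. (19). The first of the three bounds gives (a). The second gives (b), since $4(e^{2k/H}-1)\le16k/H\le\theta^2$. The third gives $(Y_{h_0}Z,ZY_{h_0})\ge1-2p$. This implies (d), and it implies (c) because $\|Y_{h_0}Z\|_2$ and $\|ZY_{h_0}\|_2$ are at most one.

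Lemma 3 with $n=2d$ now gives

$$H+1\ge\Big(1-C_0\theta\ln\frac1\theta\Big)\frac H{1-\eta},\qquad\text{so}\qquad\eta\le\frac1H+C_0\theta\ln\frac1\theta .$$

The right-hand side is at most $(2C_0+2)\sqrt{N/H}\ln(2H/N)$. This contradicts the definition of $\eta$ when $C>2C_0+2$. ∎

## 5. Extension to general matrix-valued fields

### 5.1. The lower bound in Theorem 2

The field may now be unbounded. Its high moments, which are controlled by Eq. (7), will take the place of the norm bound.

Let $f$ be $(N,\epsilon)$-fermionic. Choose $M\ge N^2/\epsilon$ points $x_h$ and put $X_h=\psi(x_h,1)$. Take the points so far apart that every Wick value of order at most $2N$ is within $\epsilon$ of its value for $S(x_h,x_{h'})=\delta_{hh'}$. The latter is the normalized trace of the corresponding word in $M$ gamma matrices.

Put $L=\lfloor N/2\rfloor$ and $\delta=3\epsilon$. The indices $h_0,\dots,h_L$ are distinct except with probability at most $\epsilon/2$. This gives the following rule.

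**(W)** Let $w$ be a word of length at most $2N$ in $X_{h_0},\dots,X_{h_L}$ in which each letter occurs an even number of times. Then $\langle w\rangle$ is within $\delta$ of the sign obtained by treating the letters as anticommuting involutions.

Define $\Psi_k$ and $a_k$ by Eq. (3) with $X_h$ in place of $\Gamma_h$, averaging also over the field. By (W), $|a_k-1|\le\delta$ for $k\le L+1$. Put $l=N-L\ge N/2$. Bernoulli's inequality gives $X^2\le1+(X^{2l}-1)/l$ for Hermitian $X$. Hence, for $k\le L$,

$$\|X_{h_0}\Psi_k\|_2^2\le a_k+\frac{\langle\Psi_k^\dagger X_{h_0}^{2l}\Psi_k\rangle-a_k}{l}\le a_k+\frac{4\delta}N . \tag{20}$$

The same holds for $\Psi_kX_{h_0}$. With $s=(-1)^k$, the projection argument of Section 4.1 gives

$$\|X_{h_0}\Psi_k-s\Psi_kX_{h_0}\|_2^2\le4\big(a_k-a_{k+1}+4\delta/N\big).$$

There are at least $N/6$ integers $k$ with $L/2<k\le L$, and their differences $a_k-a_{k+1}$ sum to at most $2\delta$. We can therefore fix $k$ with $N/6\le k\le L$ for which the left-hand side is at most $64\delta/N$.

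The matrix $B=\mathrm i^{k(k-1)/2}\Psi_k$ is Hermitian, and

$$N\|X_{h_0}B-sBX_{h_0}\|_2^2+\|X_{h_1}B+sBX_{h_1}\|_2^2+\|B^2-1\|_2^2+\|X_{h_0}^2-1\|_2^2\le74\delta . \tag{21}$$

Indeed, the first term is at most $64\delta$. The other three expand into words of length at most $4k\le2N$, and (W) bounds them by $4\delta$, $3\delta$ and $3\delta$. Fix a realization of the field for which Eq. (21) holds with the average taken over the indices only.

Let $\chi(t)=\max(-1,\min(1,t))$. This function is odd and 1-Lipschitz. Working in an eigenbasis of a Hermitian matrix $A$, we find for every matrix $R$ that

$$\|\chi(A)R\pm R\chi(A)\|_2\le\|AR\pm RA\|_2,\qquad\|\chi(A)^2-1\|_2\le\|A^2-1\|_2 .$$

Thus Eq. (21) remains true for the contractions $\hat X_h=\chi(X_h)$ and $\hat B=\chi(B)$, and $\hat B$ is still antisymmetric in its indices. In particular, $\|\hat B\|_2^2$ and $\|\hat X_{h_0}\hat B\|_2^2$ are both $1-O(\sqrt\delta)$.

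Form $Z$ and $Y_h$ as in Eq. (18), with $\hat B$, $\|\hat B\|_2^2$ and $\hat X_h$ in place of $\Psi_k$, $a_k$ and $\Gamma_h$. For small $\delta$ we obtain

$$\|Z\|^2\le1+O(\sqrt\delta),\qquad\|\{Y_{h_i},Z\}\|_2=O(\sqrt\delta),\qquad\|[Y_{h_0},Z]\|_2^2\le\frac{148\,\delta}N,$$

$$(Y_{h_0}Z,ZY_{h_0})=\|Y_{h_0}Z\|_2^2-\tfrac12\|[Y_{h_0},Z]\|_2^2\ge1-O(\sqrt\delta).$$

Fix $\theta\le1/20$ with $C_0\theta\ln(1/\theta)\le1/2$. If $\epsilon_0$ is small enough, Lemma 3 applies with $p=37\delta/N$ and gives

$$2\log_2(2d)\ge\frac k{2p}\ge\frac{N^2}{444\,\delta}.$$

Decreasing $\epsilon_0$ once more absorbs the additive constant on the left. This proves the lower bound in Eq. (8).

### 5.2. The upper bound in Theorem 2

Let $H$ be odd, and let $g_1,\dots,g_H$ be independent centred real Gaussian processes with covariance $K$. Take the network (1) with $M=H$, $\Gamma_h=\gamma_h$ and $u_h(x)=[g_h(x,1)+\mathrm ig_h(x,2)]/\sqrt2$, so that

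$$\psi(z)=\frac1{\sqrt H}\sum_{h=1}^Hg_h(z)\,\gamma_h . \tag{22}$$

For the Gaussian kernel, this is the network of Ref. [3] in the limit where infinitely many neurons share each gamma matrix. It is also a random projection of the type used in Refs. [8,9].

Appendix A shows that for $H\ge4N$ the error in Eq. (7) is at most $e^{4N^2/H}-1$, uniformly in the points. Let $H$ be the least odd integer with $H\ge8N^2/\epsilon$. For $\epsilon\le1$ the error is then at most $\epsilon$, and $\log_2d=(H-1)/2\le5N^2/\epsilon$. ∎

### 5.3. The role of the assumptions

Two elementary examples show which assumptions cannot be removed.

First, one cannot drop both the norm bound and the mixed orderings. Take $M=N$ and $\Gamma_h=\sqrt{2N/R}\,c_h$, where the $c_h$ are annihilation operators on $N$ modes. Let $R$ be an independent Gamma variable with shape $N+1$ and unit scale. The outputs $f(y)$ anticommute exactly, as in a Grassmann network [4], so the antisymmetrization in Eq. (4) has no effect. For $r\le N$ we have $a_r=R^{-r}N!/(N-r)!$, which has mean one. The normal-ordered determinant rule therefore holds exactly up to order $2N$ with $d=2^N$.

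Second, Theorem 2 needs the trace. Let the field (22) act by left multiplication on the abstract Clifford algebra, with the monomials as an orthonormal basis. Compress it to the monomials of degree at most $N$, and read out correlators in the vector $1$. Each factor changes the degree by one, so the even correlators up to order $2N$ are unchanged. With $H$ as in Section 5.2, the dimension is $\sum_{j\le N}\binom Hj\le(25N/\epsilon)^N$. At fixed order this is polynomial in $1/\epsilon$. A related saving for state-dependent commutators was found in Ref. [9].

## 6. Summary

Among tensor weights of norm at most one, and for $N=o(\log d)$, the gamma matrices of Huang and Zhou give the best possible exponent for the coefficient of the determinant, to leading order and at any width. For arbitrary random matrix fields with a normalized, real, decaying kernel, the Majorana Wick rules under the trace cost $\Theta(N^2/\epsilon)$ qubits at order $2N$ and small uniform error $\epsilon$. A substantially smaller representation must therefore give up one of these requirements, for example the trace readout.

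We have not determined the best constant in Theorem 2, and Theorem 1 is sharp only for $N=o(H)$. We do not know whether the exact inequality $a_N\le\prod_{j<N}(1-j/H)$ holds for weights of norm at most one whenever $N$ is below a fixed fraction of $H$.

## Appendix A. The 2N-point functions with Gaussian features

We prove the error bound used in Section 5.2. Fix $r\le N$ and $z_1,\dots,z_{2r}$, and assume $H\ge4N$.

Let $V$ be the vector space whose basis is the set of pairings of $\{1,\dots,2r\}$, with the natural action of $\mathfrak S_{2r}$. Define a vector $w\in V$, a linear functional $\kappa$ and a matrix $T$ by

$$w=\sum_\pi\operatorname{sgn}(\pi)\,\pi,\qquad\kappa(\pi)=\prod_{\{a,b\}\in\pi}K(z_a,z_b),\qquad T_{\pi'\pi}=H^{\operatorname{loops}(\pi,\pi')-r}.$$

Here $\operatorname{loops}(\pi,\pi')$ is the number of cycles in the union of the two pairings. We have

$$\tau(\gamma_{h_1}\cdots\gamma_{h_{2r}})=\sum_\pi\operatorname{sgn}(\pi)\prod_{\{a,b\}\in\pi}\delta_{h_ah_b}.$$

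Combining this with Wick's theorem for the $g_h$ gives

$$\langle\psi(z_1)\cdots\psi(z_{2r})\rangle=\kappa(Tw),\qquad\operatorname{Pf}(z_1,\dots,z_{2r})=\kappa(w). \tag{A.1}$$

Choose real unit vectors $e_a$ with $e_a\cdot e_b=K(z_a,z_b)$. For a permutation $\varrho$, the number $\kappa(\varrho w)=\operatorname{Pf}(z_{\varrho(1)},\dots,z_{\varrho(2r)})$ is the normalized trace of a product of the unitaries $e_a\cdot\gamma$. Hence

$$|\kappa(\varrho w)|\le1 . \tag{A.2}$$

It thus suffices to represent $T$ by an element $\zeta$ of the group algebra with $\|\zeta-1\|_{\ell^1}\le e^{4N^2/H}-1$.

We use two known facts, the second due to Collins and Matsumoto [18]. They are stated in this form in Sections 1.3 and 3 of Ref. [19].

1. The Jucys–Murphy elements $J_a=\sum_{b<a}(b\;a)$, $1\le a\le2r$, commute. In an irreducible representation they are simultaneously diagonalizable. On each joint eigenvector, their eigenvalues are the contents $j-i$ of the boxes $(i,j)$ of the Young diagram, in some order.
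2. The space $V$ is a sum of irreducible representations with diagrams $2\lambda$, where $\lambda$ is a partition of $r$ and each row is doubled in length. On the component $2\lambda$, the matrix $T$ acts as the scalar $\prod_{(i,j)\in\lambda}\big(1+(2j-1-i)/H\big)$.

Define $\phi$ on $|q|<H$ by

$$\phi'(q)=\int_0^\infty\frac{e^{-(H+q)t}}{1+e^{-t}}\,\mathrm dt,\qquad\phi(0)+\phi(1)=0 .$$

Then $\phi'(q)+\phi'(q+1)=1/(H+q)$, so $\phi(q)+\phi(q+1)=\ln(1+q/H)$. A box $(i,j)$ of $\lambda$ corresponds to two boxes of $2\lambda$, with contents $2j-1-i$ and $2j-i$. The two facts therefore show that

$$\zeta=\exp\sum_{a=1}^{2r}\phi(J_a)$$

acts on $V$ as $T$.

The integral gives $|\phi(0)|\le1/(2H)$. It also shows that the coefficient of $q^m$ in $\phi$ has modulus at most $H^{-m}$ for $m\ge1$. The $\ell^1$ norm is submultiplicative, and $\|J_a\|_{\ell^1}=a-1\le H/2$. Consequently

$$\sum_{a=1}^{2r}\|\phi(J_a)\|_{\ell^1}\le\sum_{a=1}^{2r}\Big(\frac1{2H}+\frac{2(a-1)}H\Big)\le\frac{4N^2}H .$$

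Hence $\|\zeta-1\|_{\ell^1}\le e^{4N^2/H}-1$. By Eqs. (A.1) and (A.2),

$$\big|\langle\psi(z_1)\cdots\psi(z_{2r})\rangle-\operatorname{Pf}(z_1,\dots,z_{2r})\big|\le e^{4N^2/H}-1 . \qquad ∎$$
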